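# A Lyapunov Exponent Theory of Stochastic Collapse in Momentum SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent with a constant step size can converge to a strict saddle point at which the gradient noise vanishes. This phenomenon, known as stochastic collapse, removes neurons from neural networks. Existing theory describes it without momentum. We study Momentum SGD (MSGD) with step size $\eta$ and momentum $\mu$, and ask how large the negative curvature $\lambda$ of an attracting saddle point can be. In every fixed dimension, and under a bound on the kurtosis of the noise, we show that the answer is $\lambda\asymp(1-\mu)^2/\eta$ as $\mu\to1$. Above this threshold *MSGD escapes, however large the noise is*. Vanilla SGD has no such threshold. We also show that *the protection weakens with the dimension $d$*: the constant lies between $d^2$ and $d^4$, up to absolute factors. The main tool is a nonasymptotic comparison between almost sure and mean square growth rates.

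## 1 Introduction

Many learning problems take the form $\min_x \mathcal F(x)=\mathbb E f(x,\xi)$, where $\xi$ is a random sample or minibatch. A standard solver is MSGD (Polyak, 1964),
$$x_{k+1}=x_k-\eta\nabla f(x_k,\xi_k)+\mu(x_k-x_{k-1}),\tag{1.1}$$
with independent samples $\xi_k$. The case $\mu=0$ is Vanilla SGD (VSGD).

Liu, Chen, Zhou and Zhao (2018) analyze (1.1) by writing the momentum as a linear filter applied to past gradients. When $\mu$ is fixed and $\eta\to0$, the filter averages out, and MSGD behaves like VSGD with the *equivalent step size* $h=\eta/(1-\mu)$. Near a saddle point the variance of the iterate grows exponentially. The limit is Gaussian, so this growth forces an escape.

Their argument needs noise at the saddle point. The symmetries of a neural network create many saddle points without it. For example, if the incoming and outgoing weights of a neuron vanish, then so do their gradients on every sample. Near such a point the noise is multiplicative, and a growing variance no longer implies escape. Take $f(x,\xi)=\xi x^2/2$ with $\xi$ uniform on $\{-0.6,0.4\}$. The origin is the maximum of $\mathcal F$. VSGD with step size $1$ multiplies $x$ by $1.6$ or $0.6$, so its variance explodes. Yet $x_k\to0$ almost surely, because $1.6\times0.6<1$.

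Ziyin et al. (2022, 2023) and Chen et al. (2023) study this *stochastic collapse* and observe it in neural networks. Their theorems do not cover momentum, which leaves the following problem:

<p align="center"><b><i>Which saddle points can trap MSGD when the noise vanishes there?</i></b></p>

Let $-\lambda$ be the most negative curvature, and let $d$ be the number of collapsing coordinates. We obtain two results.

- *Momentum rules out collapse above a curvature threshold.* If $h\lambda\ge Cd^4(1-\mu)$ and $\mu$ is close enough to $1$, the saddle point repels MSGD. The required closeness depends only on $d$ and the kurtosis of the noise. There is no restriction on the size of the noise or of the step, and the sample Hessians need not commute.

- *The threshold is optimal in $\mu$ and must grow with $d$.* Whenever $d(1-\mu)\le1$, there is a problem with two samples and $h\lambda\ge cd^2(1-\mu)$ on which MSGD converges to the saddle point from every initialization.

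VSGD can be trapped at any value of $h\lambda$. The two algorithms therefore have different attractors at the same equivalent step size.

Both results have parallels in Liu et al. (2018). For the first, we recover their principle that variance growth causes escape, with an entropy argument in place of the Gaussian limit. For the second, we design a landscape on which the momentum filter imitates a collapsing VSGD recursion; for $d=1$ this is a form of their reduction.

Section 2 gives the setting. Sections 3 and 4 treat escape and collapse, and Section 5 applies the result to a vanishing neuron. Section 6 reviews earlier work and the remaining questions. Complete proofs are in the appendices.

## 2 Momentum SGD near an Invariant Subspace

Throughout, $\eta>0$ and $\mu\in(0,1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants. We run (1.1) for $k\ge0$ from given $x_0,x_{-1}$.

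Fix a point $\hat x$ and an affine subspace $\mathcal E=\{x:P(x-\hat x)=0\}$, where $P$ has $d\ge1$ orthonormal rows. The case $\mathcal E=\{\hat x\}$ is allowed.

**Assumption 2.1 (Vanishing Noise).**

- Invariance: $P\nabla f(x,\xi)=0$ for all $x\in\mathcal E$ and all $\xi$.
- Smoothness: each $f(\cdot,\xi)$ is $C^2$, and its Hessian is bounded and continuous at $\hat x$, uniformly in $\xi$.

Put $H=H(\xi)=P\nabla^2f(\hat x,\xi)P^\top$ and $\lambda=-\lambda_{\min}(\mathbb EH)$. If $\hat x$ is stationary and $\lambda>0$, then $\hat x$ is a strict saddle point. As usual, this term includes local maxima.

**Assumption 2.2 (Kurtosis).** There is $K\ge1$ such that every linear functional $\ell$ on matrices satisfies
$$\mathbb E\,\ell(H-\mathbb EH)^4\le K\big(\mathbb E\,\ell(H-\mathbb EH)^2\big)^2 .$$

This condition is unchanged when the noise is rescaled. It holds with $K=n$ for uniform sampling from any $n$ data points. Averaging $b$ independent samples replaces $K$ by $3+K/b$.

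Let $p_k=P(x_k-\hat x)$. The linearization of (1.1) multiplies $(p_k,p_{k-1})$ by
$$\mathcal A_k=\begin{pmatrix}(1+\mu)I-\eta H(\xi_k)&-\mu I\\ I&0\end{pmatrix}.$$
Its Lyapunov exponent is $\Lambda=\lim_k k^{-1}\mathbb E\log\|\mathcal A_{k-1}\cdots\mathcal A_0\|$.

We call $H$ *irreducible* if it is not almost surely constant and the matrices in its support have no common invariant subspace other than $0$ and $\mathbb R^d$. The following linearization principle is of a standard kind; compare Chemnitz and Engel (2024). We prove it in Appendix B.

**Proposition 2.3.** Let Assumption 2.1 hold.

1. Suppose $H$ is irreducible and $\Lambda>0$. Then $\hat x$ has a neighborhood $\mathcal U$ such that, unless both $x_0$ and $x_{-1}$ lie in $\mathcal E$, almost surely $x_k\notin\mathcal U$ for infinitely many $k$.
2. Suppose $\mathcal E=\{\hat x\}$ and $\Lambda<0$. Then $\mathbb P(x_k\to\hat x)\to1$ as $x_0,x_{-1}\to\hat x$.

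The task is thus to determine the sign of $\Lambda$.

## 3 Analyzing Escape by Entropy

We first separate the damping from the rest of the dynamics. Set
$$\kappa=\tfrac12\log\tfrac1\mu,\qquad B_k=\frac{(1+\mu)I-\eta H(\xi_k)}{\sqrt\mu},\qquad A_k=\begin{pmatrix}B_k&-I\\ I&0\end{pmatrix}.$$
For $\mu\ge1/2$ we have $(1-\mu)/2\le\kappa\le1-\mu$. The matrix $\mathcal A_k$ is conjugate to $\sqrt\mu A_k$ through $\operatorname{diag}(I,\mu^{-1/2}I)$, and $\det A_k=1$. With $\Psi_k=A_{k-1}\cdots A_0$, define the almost sure and mean square growth rates
$$\gamma=\lim_k\frac1k\mathbb E\log\|\Psi_k\|,\qquad \rho=\lim_k\frac1{2k}\log\mathbb E\|\Psi_k\|^2 .$$
Then $0\le\gamma\le\rho$ and $\Lambda=\gamma-\kappa$. Our main technical result reverses the inequality between $\gamma$ and $\rho$.

**Theorem 3.1.** There is an absolute constant $c_0\in(0,1)$ such that every bounded symmetric random matrix $H$ satisfying Assumption 2.2 obeys
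$$\gamma\ \ge\ \frac{c_0}{d^2}\min\Big\{\rho,\ \frac1{K^2d}\Big\}$$
for all $\eta>0$ and $\mu\in(0,1)$.

*Proof Sketch.* Each step factors as
$$A_k=(I+N_k)D,\qquad D=\mathbb EA_k,\qquad N_k=\begin{pmatrix}0&B_k-\mathbb EB_k\\0&0\end{pmatrix}.\tag{3.1}$$
Any two realizations of the noise satisfy $NN'=0$. We choose a norm in which the mean square of every vector grows by exactly $e^{2\rho}$ per step. If $\gamma$ is much smaller than $\rho$, the noise must move vectors substantially in this norm.

On the other hand, each step preserves volume. The state can therefore gain information about the noise at a rate of at most $(2d+1)\gamma$. When $\gamma$ is small, the law of the state is almost invariant under the shears $I+N'-N$. Along an orbit of a shear, however, the relative displacements are square summable. An almost invariant law must then charge mostly vectors that the noise hardly moves. Comparing the two estimates gives the theorem. Appendix C contains the full proof. ∎

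Negative curvature makes $\rho$ large, whatever the noise. This gives the escape theorem.

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold. There is an absolute constant $C_0$ such that, if
$$\eta\lambda\ge C_0d^4(1-\mu)^2\qquad\text{and}\qquad 1-\mu\le\frac1{C_0K^2d^3},\tag{3.2}$$
then
$$\Lambda\ge\frac{c_0}{4d^2}\min\Big\{\sqrt{\eta\lambda},\ \frac1{K^2d}\Big\}>0 .$$
If in addition $H$ is irreducible and $x_0\notin\mathcal E$, then $\mathbb P(x_k\to\hat x)=0$.

*Proof.* The matrix $\mathbb EB_k$ has the eigenvalue $(1+\mu+\eta\lambda)/\sqrt\mu\ge2+\eta\lambda$. Write it as $2\cosh\omega$ with $\omega>0$. Then $e^\omega$ is an eigenvalue of $D$. Since $\mathbb E\Psi_k=D^k$, Jensen's inequality gives
$$\rho\ge\omega\ge2\operatorname{arsinh}(\sqrt{\eta\lambda}/2)\ge\tfrac12\min\{\sqrt{\eta\lambda},1\}.$$
Let $m$ be the minimum in the statement. Theorem 3.1 yields $\gamma\ge c_0m/(2d^2)$. For $C_0=16/c_0^2$, condition (3.2) gives $\kappa\le1-\mu\le c_0m/(4d^2)$. Subtract, and apply Proposition 2.3. ∎

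Fix any problem with $\lambda>0$ and any equivalent step size $h$. The first condition in (3.2) reads $h\lambda\ge C_0d^4(1-\mu)$. Both conditions therefore hold for all $\mu$ near $1$, even when VSGD with step size $h$ collapses.

**Remark 3.3.** Some control of rare samples is necessary. Let $d=1$, and let $B_k=b/p$ with probability $p$ and $B_k=0$ otherwise. Then $\eta\lambda=b\sqrt\mu-1-\mu$, which is as large as we like. Since $\|A_k\|\le1+|B_k|$, we have $\gamma\le p\log(1+b/p)$. Hence $\Lambda<0$ for small $p$. In this example $K$ is of order $1/p$.

## 4 Analyzing Collapse by Filter Approximation

We next construct saddle points that trap MSGD.

**Theorem 4.1.** For every $d\ge1$, $\eta>0$ and $\mu\in(0,1)$, there is a symmetric $d\times d$ random matrix $H$, taking two values with equal probability, such that
$$\Lambda<0\qquad\text{and}\qquad\eta\lambda\ge c\min\{d^2(1-\mu)^2,1\}.$$
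Assumption 2.2 holds with $K=1$. For $f(x,\xi)=\frac12x^\top H(\xi)x$, MSGD converges almost surely to the strict saddle point $0$ from every initialization.

*Proof Sketch.* Take $\eta H(\xi_k)=\operatorname{diag}(l_1,\dots,l_d)-a_kww^\top$ with random scalars $a_k$. Unrolling the momentum gives a closed equation for $y_k=w^\top x_k$:
$$y_k=y_k^0+\sum_{j<k}g_{k-j}\,a_jy_j .$$
Here $y^0$ is a transient and $g$ is a deterministic filter. If $g_m=e^{-\varepsilon m}$, this is a scalar recursion of VSGD type, which can collapse although its mean grows at a rate of order $\varepsilon$. We show that both properties survive a small change of the filter.

One overdamped coordinate approximates $e^{-\varepsilon m}$ with $\varepsilon\asymp1-\mu$. With $d$ oscillating coordinates, $g$ is a damped sine series. We choose its coefficients so that the terms cancel after about $1/\varepsilon$ steps and realign only after about $d/\varepsilon$ steps. The damping has removed them by then, even for $\varepsilon\asymp d(1-\mu)$. Appendix D contains the full proof. ∎

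To combine the two theorems, define the *trapping depth* $\mathcal D(\mu,d,K)$ as the supremum of $h\lambda$ over all step sizes and all bounded laws of $H$ that satisfy Assumption 2.2 and have $\Lambda\le0$.

**Corollary 4.2.** If $1-\mu\le1/(C_0K^2d^3)$, then
$$c\,d^2(1-\mu)\ \le\ \mathcal D(\mu,d,K)\ \le\ C_0\,d^4(1-\mu).$$

For VSGD the same supremum is infinite, already for $d=K=1$. Indeed, if $H=-\lambda\pm(\lambda+1/h)$, one of the two samples sends the iterate exactly to $0$ (Ziyin et al., 2022).

Theorem 4.1 also excludes a dimension-free version of Theorem 3.2. When $d\ge1/(1-\mu)$, there are traps with $\eta\lambda\ge c$, however close $\mu$ is to $1$.

## 5 Example: A Vanishing Neuron

Consider the predictor $g(\theta,z)+a\,\sigma(w^\top z)$, where $(a,w)\in\mathbb R\times\mathbb R^{p}$ are the weights of one neuron and $\theta$ collects the other parameters. Let the data set $\{(z_i,y_i)\}$ be finite. Assume that $g$, $\sigma$ and the loss $\mathcal L$ are $C^2$, with $\sigma(0)=0$ and $\sigma'(0)=1$. Then Assumption 2.1 holds for $\mathcal E=\{a=0,w=0\}$ at every $\hat x=(\hat\theta,0,0)$, with $d=p+1$ and
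$$H=H_b=\begin{pmatrix}0&b^\top\\ b&0\end{pmatrix},\qquad b=\partial_1\mathcal L\big(g(\hat\theta,z),y\big)\,z .$$
Thus $\lambda=|\mathbb Eb|$, the correlation between the residual and the input.

**Corollary 5.1.** Suppose $p\ge2$, the values of $b$ span $\mathbb R^p$, and (3.2) holds with $\lambda=|\mathbb Eb|$. Then $\hat x$ has a neighborhood in which MSGD, started with $(a,w)\ne0$, almost surely does not eventually remain.

*Proof.* By Theorem 3.2 and Proposition 2.3, it suffices to check irreducibility. The spanning condition shows that $H$ is not constant, and that a common invariant subspace $U$ is invariant under $H_b$ for every $b\in\mathbb R^p$. If $(1,0)\in U$, then $U$ is the whole space. If $(a,w)\in U$ with $w\ne0$, choose a unit vector $b\perp w$. Then $H_b^2H_w(a,w)=(|w|^2,0)\in U$. Hence every nonzero $U$ is the whole space. ∎

## 6 Discussions

• **Related Literature.** Table 1 lists the closest results. Wang et al. (2024) extend the equivalence of MSGD and VSGD to $1-\mu\asymp h^\alpha$ with $\alpha<1$. Our threshold $h\lambda\asymp1-\mu$ lies at the boundary of that range. Andreyev et al. (2026) and Cai et al. (2026) study stability thresholds of momentum methods near minima. Mean square criteria cannot detect collapse, because every strict saddle point is unstable in mean square.

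| | Momentum | Setting | Result |
|---|---|---|---|
| This paper | yes | vanishing noise, any $d$ | curvature threshold, uniform in the noise size |
| Liu et al. (2018) | yes | nonvanishing noise, $\eta\to0$ | escape time |
| Ziyin et al. (2022, 2023) | no | vanishing noise | examples and an exponent criterion |
| Chen et al. (2023) | no | SDE model | conditions for collapse |
| Mallick and Marcq (2004) | inertia | $d=1$, Gaussian white noise | exact phase diagram |

*Table 1: Results on the attraction of saddle points.*

The closest precedent is Mallick and Marcq (2004). From an explicit stationary density, they find that white noise stabilizes a damped inverted oscillator only for a bounded range of stiffness. This is the scalar, continuous-time counterpart of the scale $(1-\mu)^2$. Their calculation does not cover noncommuting Hessians, finite data sets or finite step sizes.

The matrices $A_k$ are transfer matrices of a random Schrödinger operator on a strip. Quantitative lower bounds on Lyapunov exponents are known for particular ensembles (Schulz-Baldes, 2004; Bourgain, 2013; Binder et al., 2014; Drogin, 2026). Several of them concern the smallest positive exponent, which we do not address. To our knowledge, the comparison with $\rho$ in Theorem 3.1, uniform over all laws of bounded kurtosis, is new.

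• **Origin of the Techniques.** Bounding entropy by a Lyapunov exponent goes back to Furstenberg (1963) and Ledrappier (1984). Bedrossian et al. (2022) make this idea quantitative for diffusions. That two transfer matrices differ by a shear is a classical observation, and Shubin et al. (1998) obtain quantitative bounds for $d=1$ by harmonic analysis. Our addition is to combine these facts with the mean square eigen-norm and a sum along shear orbits. The use of many oscillators to imitate friction in Section 4 follows Ford et al. (1965).

• **Minima.** Theorem 3.1 does not require negative curvature. Under the second condition in (3.2), it shows that $\Lambda\le0$ forces $\rho\le Cd^2(1-\mu)$. Almost sure stability of an interpolating minimum thus implies a bound on its mean square growth rate.

• **Remaining Questions.** Corollary 4.2 settles the dependence on $\mu$, but leaves the power of $d$ between $2$ and $4$. The bounds on $\Lambda$ need no irreducibility, whereas our passage to the nonlinear algorithm does. That passage is also local: it does not treat trajectories that approach $\mathcal E$ while moving far along it.

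## A Summary of Standard Tools

**Theorem A.1** (Furstenberg and Kesten, 1960; Furstenberg and Kifer, 1983). Let $\Phi_k$ be a product of $k$ i.i.d. matrices whose law has compact support in the invertible matrices. Then $k^{-1}\log\|\Phi_k\|$ converges almost surely and in mean to $\inf_kk^{-1}\mathbb E\log\|\Phi_k\|$. If the support has no common nonzero proper invariant subspace, then $k^{-1}\log|\Phi_kz|$ converges to the same limit, in both senses, for every fixed $z\ne0$.

**Entropy.** Write $\operatorname{Ent}$ for differential entropy and $\mathrm{TV}(\nu,\nu')=\sup_S|\nu(S)-\nu'(S)|$. Let $X\in\mathbb R^n$ be bounded, and let its conditional laws $\nu_N$ given a random variable $N$ have uniformly bounded densities. With $\nu$ the law of $X$, Pinsker's inequality gives
$$\operatorname{Ent}(X)-\operatorname{Ent}(X\mid N)=\mathbb E\,\mathrm{KL}(\nu_N\|\nu)\ge2\,\mathbb E\,\mathrm{TV}(\nu_N,\nu)^2.\tag{A.1}$$
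Gibbs' inequality with a density proportional to $(1+|x|)^{-n-1}$ gives
$$\operatorname{Ent}(X)\le C_n+(n+1)\,\mathbb E\log(1+|X|),\tag{A.2}$$
where $C_n$ depends only on $n$.

**Lemma A.2** (Lenglart, 1977). Let $Z_k\ge0$ be adapted and let $S_k$ be predictable and nondecreasing, with $Z_0=S_0=0$. If $Z-S$ is a supermartingale, then $\mathbb E\max_{k\le n}Z_k^{1/4}\le3\,\mathbb ES_n^{1/4}$.

Indeed, stopping just before $S$ exceeds $t$ gives $\mathbb P(\max_{k\le n}Z_k\ge t)\le2\,\mathbb E\min\{S_n/t,1\}$. Integration against $d(t^{1/4})$ yields the constant $8/3$.

## B Detailed Proofs for Section 2

**Lemma B.1.** If $H$ is irreducible, the support of $A_k$ has no common nonzero proper invariant subspace. The same holds for $\mathcal A_k$.

*Proof.* Let $U$ be invariant, and write $\bar B=\mathbb EB_k$ and $\Xi=B_k-\bar B$. Then $U$ is invariant under $D=\mathbb EA_k$, under $D^{-1}$, and under every realization of $N=A_kD^{-1}-I$. We use the identities
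$$D+D^{-1}=\operatorname{diag}(\bar B,\bar B),\qquad D^{-1}(w,0)=(0,-w),\qquad N(v,w)=(\Xi w,0).$$
They show that $U_0=\{w:(w,0)\in U\}$ is invariant under $\bar B$ and every $\Xi$, and that $U\supset U_0\times U_0$. Hence either $U=\mathbb R^{2d}$ or $U_0=0$.

In the second case let $U_1$ be the projection of $U$ on the second factor. It is invariant under $\bar B$, and every $\Xi$ vanishes on it. Since $\Xi$ is not identically zero, irreducibility gives $U_1=0$. Thus $U=U_0\times\{0\}=0$. The claim for $\mathcal A_k$ follows by conjugation. ∎

**Proof of Proposition 2.3.** Integrate the Hessian along the segment joining $x$ to its projection on $\mathcal E$. This gives $P\nabla f(x,\xi)=H(x,\xi)P(x-\hat x)$, where $H(x,\xi)\to H(\xi)$ uniformly as $x\to\hat x$. So $V_k=(p_k,p_{k-1})$ satisfies $V_{k+1}=\mathcal A_k'V_k$ exactly, where $\mathcal A'_k$ is $\mathcal A_k$ with $H(x_k,\xi_k)$ in place of $H(\xi_k)$. These matrices are invertible because $\mu>0$. Write $\Phi_k=\mathcal A_{k-1}\cdots\mathcal A_0$.

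(1) By Lemma B.1 and Theorem A.1, each unit vector $z$ has an integer $T(z)$ with $\mathbb E\log|\Phi_{T(z)}z|>1$. By continuity and compactness we may take $T(\cdot)$ measurable and bounded by some $T_0$. Choose a ball $\mathcal U$ around $\hat x$ with the following property: in a product of at most $T_0$ factors, replacing each $H(\xi)$ by any $H(x,\xi)$ with $x\in\mathcal U$ changes $\log|\Phi z|$ by at most $1/2$.

Fix $k_0$. Start $\tilde V$ from $V_{k_0}\ne0$, and update it by $\mathcal A_k'$ when $x_k\in\mathcal U$ and by $\mathcal A_k$ otherwise. Put $t_0=k_0$ and $t_{j+1}=t_j+T(\tilde V_{t_j}/|\tilde V_{t_j}|)$. The increments of $\log|\tilde V_{t_j}|$ are bounded and have conditional mean at least $1/2$. The martingale strong law gives $|\tilde V_{t_j}|\to\infty$ almost surely. On the event that $x_k\in\mathcal U$ for all $k\ge k_0$, the sequence $\tilde V=V$ is bounded. This event is therefore null for every $k_0$.

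(2) Choose $T$ and $\delta>0$ with $\mathbb E\log(\|\Phi_T\|+\delta)<0$. There is $r>0$ such that, when $|V_{jT}|\le r$, the product of the next $T$ exact factors is within $\delta$ of its linearization. Let $S_j$ be the random walk whose steps are the values of $\log(\|\Phi_T\|+\delta)$ on successive blocks. Then $S_j\to-\infty$ and $\sup_jS_j<\infty$ almost surely. On the event $|V_0|e^{\sup_j S_j}\le r$, induction gives $|V_{jT}|\le|V_0|e^{S_j}$, so $V_k\to0$. The probability of this event tends to $1$ as $V_0\to0$. ∎

## C Proof of Theorem 3.1

### C.1 Choice of the norm

The matrices $H$ are symmetric, so $\mathbb R^d$ is an orthogonal sum of minimal common invariant subspaces. Each block inherits Assumption 2.2, and $\gamma$ and $\rho$ are the maxima of their values on the blocks. On a block where $H$ is constant, $\gamma=\rho$. The claimed bound decreases with $d$, so we may assume that $H$ is irreducible. Put $n=2d$, and write $A,N$ for generic copies of $A_k,N_k$.

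Apply Brouwer's theorem to $Q\mapsto\mathbb E[A^\top QA]/\operatorname{tr}\mathbb E[A^\top QA]$ on positive semidefinite matrices of trace one. We obtain $Q\ne0$ and $\theta>0$ with $\mathbb E[A^\top QA]=\theta Q$. The kernel of $Q$ is invariant under the support of $A$, so $Q$ is positive definite by Lemma B.1. Iterating the identity shows that $\theta=e^{2\rho}$.

Conjugate all matrices by $Q^{1/2}$. This preserves the exponents, the factorization $A=(I+N)D$, and the properties $\det D=1$, $\mathbb EN=0$ and $NN'=0$. In the new coordinates,
$$\mathbb E|Ax|^2=e^{2\rho}|x|^2\quad\text{for all }x.\tag{C.1}$$
Set $R=\mathbb EN^\top N$ and $u=2n\rho$. Identity (C.1) says that $D^\top(I+R)D=e^{2\rho}I$. Taking determinants gives $\det(I+R)=e^u$, whence
$$\|R\|\le\operatorname{tr}R\le e^u-1.\tag{C.2}$$
Each coordinate of $Ny$ is a linear functional of $H-\mathbb EH$. Assumption 2.2 and Minkowski's inequality therefore give
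$$\mathbb E|Ny|^4\le K(\mathbb E|Ny|^2)^2.\tag{C.3}$$

### C.2 The Jensen gap

For $y\ne0$ let $Y=(I+N)y$ and $Y'=(I+N')y$, where $N'$ is an independent copy of $N$. Define
$$\Gamma(y)=\log\mathbb E|Y|^2-\mathbb E\log|Y|^2,\qquad \Theta(y)=\mathbb E\log\Big(1+\frac{|Y'-Y|^2}{|Y|^2}\Big).$$

**Lemma C.1.** $\Gamma(y)\le224\,(1+K\min\{1,u\})\,\Theta(y)$.

*Proof.* Scale $y$ so that $\mathbb E|Y|^2=1$, and put $v=\mathbb E|Ny|^2=1-|y|^2$. By (C.2), $v\le\|R\|/(1+\|R\|)\le\min\{1,u\}$.

We first record an elementary bound. If $Z\ge0$, $\mathbb EZ=p$ and $\mathbb EZ^2\le Jp^2$, then
$$\mathbb E\log(1+Z)\ge J^{-1}\log(1+Jp).\tag{C.4}$$
The function $z^{-1}\log(1+z)=\int_0^1(1+tz)^{-1}dt$ is convex and decreasing. For $p>0$, Jensen's inequality under the measure $(Z/p)\,d\mathbb P$ gives (C.4). The case $p=0$ is trivial.

Now condition on $Y$, and let $m=\mathbb E[|Y'-Y|^2\mid Y]=v+|Y-y|^2$. Then $\mathbb Em=2v$. Since $|y|\le1$,
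$$m\ge1-|y|^2+(|Y|-|y|)^2\ge(1-|Y|)^2 .$$
By (C.3),
$$\mathbb E[|Y'-Y|^4\mid Y]\le8(Kv^2+|Y-y|^4)\le8Km^2.\tag{C.5}$$
We apply (C.4) to $Z=|Y'-Y|^2/|Y|^2$, with $p=m/|Y|^2$, in two ways.

On the event $|Y|^2\le2$, which has probability at least $1/2$, we have $p\ge v/2$ and may take $J=8K$. Thus
$$\Theta(y)\ge\frac{\log(1+4Kv)}{16K}\ge\frac{v}{16(1+Kv)}.\tag{C.6}$$

On the event $|Y|\le1/2$ we have $m\ge1/4$. The middle expression in (C.5) is then at most $8(1+16Kv^2)m^2$, so we may take $J=128(1+Kv)$. As $Jp\ge|Y|^{-2}$,
$$\mathbb E\big[\log|Y|^{-2};\ |Y|\le\tfrac12\big]\le128(1+Kv)\,\Theta(y).\tag{C.7}$$

Finally, $\Gamma(y)=\mathbb E[|Y|^2-1-2\log|Y|]$. The function $t^2-1-2\log t$ is at most $3(t-1)^2$ for $t\ge1/2$, and at most $-2\log t$ for $t\le1/2$. The first region contributes at most $3\mathbb Em=6v$. Bounds (C.6) and (C.7) finish the proof. ∎

### C.3 Sums along shear orbits

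**Lemma C.2.** Let $M^2=0$, let $\nu$ be a probability measure on $\mathbb R^n\setminus\{0\}$, and let $\nu'$ be its image under $I+M$. Then
$$\int\log\Big(1+\frac{|My|^2}{|y|^2}\Big)d\nu(y)\le9\log(1+\|M\|)\,\mathrm{TV}(\nu,\nu').$$

*Proof.* Call the integrand $F(y)$, and put $\chi(y)=\sum_{j\ge0}F(y+jMy)$. If $My=0$, then $\chi(y)=0$. Otherwise, for real $t$,
$$|y+tMy|^2=|My|^2\big((t-t_0)^2+a^2\big)$$
with some $t_0\in\mathbb R$ and $a\ge0$. Since $My=M(y+t_0My)$, we have $a\ge1/\|M\|$.

The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Hence
$$\chi(y)\le\log(1+a^{-2})+2\pi\big(\sqrt{1+a^2}-a\big)\le2\log(1+\|M\|)+\frac{2\pi\|M\|}{1+\|M\|}\le9\log(1+\|M\|).$$
Because $M^2=0$, we have $F(y)=\chi(y)-\chi(y+My)$. Thus $\int F\,d\nu=\int\chi\,d(\nu-\nu')$. Since $\chi\ge0$, this is at most $\sup\chi\cdot\mathrm{TV}(\nu,\nu')$. ∎

### C.4 The entropy estimate

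Let $X_0$ be uniform on the unit cube and independent of the noise, and put $X_k=\Psi_kX_0$. All factors preserve volume. Therefore $X_k$ is bounded and has density at most $1$, also conditionally on any of the factors. Moreover $\operatorname{Ent}(X_{k+1}\mid N_k)=\operatorname{Ent}(X_k)$.

Put $I_k=\operatorname{Ent}(X_{k+1})-\operatorname{Ent}(X_k)\ge0$. By (A.2) and $\|\Psi_k\|\ge1$,
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}I_k\le(n+1)\gamma.\tag{C.8}$$
By (C.1), $\mathbb E\log|X_{k+1}|^2-\mathbb E\log|X_k|^2=2\rho-\mathbb E\Gamma(DX_k)$. Summing over $k$ gives
$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\Gamma(DX_k)\ge2(\rho-\gamma).\tag{C.9}$$

Fix $k$, and let $\nu_N$ be the law of $(I+N)DX_k$ for a fixed realization $N$. With $M=N'-N$ we have $M^2=0$ and $(I+M)(I+N)=I+N'$. So $I+M$ maps $\nu_N$ to $\nu_{N'}$, and $MY=Y'-Y$ in the notation of Section C.2. Lemma C.2 gives
$$\mathbb E\Theta(DX_k)\le9\,\mathbb E\big[\log(1+\|M\|)\,\mathrm{TV}(\nu_N,\nu_{N'})\big].$$

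By (A.1) and the triangle inequality, $\mathbb E\,\mathrm{TV}(\nu_N,\nu_{N'})^2\le2I_k$. The function $t\mapsto\log^2(1+\sqrt t)$ is concave and increasing, and $\mathbb E\|M\|^2\le2\operatorname{tr}R$. Hence (C.2) gives
$$\big(\mathbb E\log^2(1+\|M\|)\big)^{1/2}\le\log\big(1+\sqrt{2(e^u-1)}\big)\le\frac u2+\sqrt{2u}\le2\max\{u,\sqrt u\}.$$
By Cauchy–Schwarz, $\mathbb E\Theta(DX_k)\le18\max\{u,\sqrt u\}\sqrt{2I_k}$. Average over $k$, and use Lemma C.1, (C.8) and (C.9). We obtain
$$\rho-\gamma\le C\,(1+K\min\{1,u\})\max\{u,\sqrt u\}\sqrt{d\gamma},\qquad u=4d\rho .$$

If $\gamma\ge\rho/2$, the theorem holds. Otherwise the left side exceeds $\rho/2>0$, and there are two cases.

- If $u\le1/K$, then $\rho\le C\sqrt{d\rho}\sqrt{d\gamma}$, so $\gamma\ge c\rho/d^2$.
- If $u>1/K$, then $(1+K\min\{1,u\})\max\{u,\sqrt u\}\le2Ku$. Thus $\rho\le CKd\rho\sqrt{d\gamma}$, so $\gamma\ge c/(K^2d^3)$.

This proves Theorem 3.1. ∎

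## D Proof of Theorem 4.1

Let $T$ be a positive integer, $\varepsilon=1/T$ and $\alpha=e^{-\varepsilon}$. Divide time into blocks $\mathcal I_i=\{iT,\dots,(i+1)T-1\}$. For a possibly random sequence $y$, set
$$|y|_i=\Big(\varepsilon\sum_{k\in\mathcal I_i}y_k^2\Big)^{1/2},\qquad [y]_n=\sum_{i=0}^n\mathbb E|y|_i^{1/2},\qquad[y]=[y]_\infty .$$
Each $[\,\cdot\,]_n$ is subadditive. Filters are indexed by $m\ge1$ and are extended by zero for $m\le0$.

For $l\in(0,2(1+\mu))$ define $G_m(l)$ by
$$G_0=0,\qquad G_1=1,\qquad G_{m+1}=(1+\mu-l)G_m-\mu G_{m-1}.$$
Both characteristic roots lie inside the unit circle. Given such numbers $l_1,\dots,l_d$ and a vector $w\in\mathbb R^d$, put
$$g_m=\sum_{i=1}^dw_i^2G_m(l_i),\qquad\delta_m=g_m-\alpha^m\qquad(m\ge1).$$
With independent uniform signs $\zeta_k$, we take
$$\eta H(\xi_k)=\operatorname{diag}(l_1,\dots,l_d)-a_kww^\top,\qquad a_k=2\varepsilon+4\sqrt\varepsilon\,\zeta_k.\tag{D.1}$$

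### D.1 Filters close to the exponential give traps

**Lemma D.1.** There are absolute constants $\varepsilon_*,\delta_*>0$ such that, if $\varepsilon\le\varepsilon_*$ and $[\delta]\le\delta_*$, then (D.1) has $\Lambda<0$ and $\eta\lambda\ge\varepsilon(\varepsilon+1-\mu)/8$.

*Proof.* Fix a deterministic initial state of the linear recursion, and let $y_k=w^\top p_k$. Variation of constants gives $y=z+q$, where
$$z_k=\sum_{0\le j<k}\alpha^{k-j}a_jy_j,\qquad q_k=y_k^0+\sum_{0\le j<k}\delta_{k-j}a_jy_j .$$
The sequence $y^0$ is deterministic and decays exponentially. The variables $y_k,z_k,q_k$ depend only on $\zeta_0,\dots,\zeta_{k-1}$.

• **The error term.** Put $\Delta_m=|\delta|_{m-1}+|\delta|_m$, so that $\sum_{m\ge0}\Delta_m^{1/2}\le2[\delta]$. Consider the contribution of the indices $j\in\mathcal I_{i'}$ to $q$ on the block $\mathcal I_i$, where $i'\le i$.

By Cauchy–Schwarz, the part with coefficient $2\varepsilon$ has norm $|\cdot|_i$ at most $2\Delta_{i-i'}|y|_{i'}$. The part with coefficient $4\sqrt\varepsilon\zeta_j$ is a martingale in $j$ with values in $(\mathbb R^{\mathcal I_i},|\cdot|_i)$. Its predictable quadratic variation is at most $16\Delta_{i-i'}^2|y|_{i'}^2$. Apply Lemma A.2 to its squared norm and sum over $i'\le i\le n$. This gives
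$$[q]_n\le[y^0]+C[\delta]\,[y]_n.\tag{D.2}$$

• **The main term.** We have $z_0=0$ and $z_{k+1}=\alpha(1+a_k)z_k+\alpha a_kq_k$. For small $\varepsilon$, Taylor expansion gives
$$\mathbb E|\alpha(1+a_k)|^{1/2}=1-\tfrac32\varepsilon+O(\varepsilon^{3/2})\le e^{-\varepsilon},\qquad\mathbb E(1+a_k)^2\le1+C\varepsilon .$$
For $iT\le k\le(i+1)T$ write $z_k=\Pi_kz_{iT}+r_k$, where $\Pi_k=\prod_{j=iT}^{k-1}\alpha(1+a_j)$. These products are independent of $z_{iT}$. They satisfy $\mathbb E\Pi_k^2\le C$ and $\mathbb E|\Pi_{(i+1)T}|^{1/2}\le e^{-1}$.

The remainder obeys the same recursion as $z$, with $r_{iT}=0$. Hence
$$\mathbb E[r_{k+1}^2\mid\zeta_0,\dots,\zeta_{k-1}]\le(1+C\varepsilon)r_k^2+C\varepsilon q_k^2 .$$
Lemma A.2, applied to $(1+C\varepsilon)^{-(k-iT)}r_k^2$, yields $\mathbb E\max_k|r_k|^{1/2}\le C\,\mathbb E|q|_i^{1/2}$. With $b_i=\mathbb E|z_{iT}|^{1/2}$, we conclude that
$$b_{i+1}\le e^{-1}b_i+C\,\mathbb E|q|_i^{1/2},\qquad\mathbb E|z|_i^{1/2}\le Cb_i+C\,\mathbb E|q|_i^{1/2}.$$
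Since $b_0=0$, summation gives $[z]_n\le C[q]_n$.

• **Stability.** Together with (D.2), this gives $[y]_n\le C[y^0]+C[\delta][y]_n$. Each $[y]_n$ is finite. For small $\delta_*$ we can absorb the last term, so $[y]<\infty$ and $\mathbb E|y_k|^{1/2}\to0$.

The state $V_k=(p_k,p_{k-1})$ is the response of an exponentially stable deterministic system to the input $a_ky_k$. Therefore $\mathbb E|V_k|^{1/2}\to0$ for every initial state. Using a basis of initial states, we get $\mathbb E\|\mathcal A_{k-1}\cdots\mathcal A_0\|^{1/2}<1$ for some $k$. Jensen's inequality and Theorem A.1 give $\Lambda<0$.

• **Curvature.** For $s\ge1$ let $S(s)=2\varepsilon\sum_{m\ge1}g_ms^{-m}$. This function is continuous and tends to $0$ at infinity. Since $\varepsilon\sum_m|\delta_m|\le\sum_i|\delta|_i\le[\delta]^2$,
$$S(e^{\varepsilon/2})\ge\frac{2\varepsilon}{e^{3\varepsilon/2}-1}-2[\delta]^2>1$$
for small $\varepsilon_*$ and $\delta_*$. So $S(s)=1$ for some $s\ge e^{\varepsilon/2}$.

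Put $t=(1-1/s)(s-\mu)$. The recursion for $G$ gives $\sum_mG_m(l)s^{-m}=1/(t+l)$. Hence $2\varepsilon\sum_iw_i^2/(t+l_i)=1$. It follows that $(w_i/(t+l_i))_i$ is an eigenvector of $\eta\,\mathbb EH$ with eigenvalue $-t$. Finally,
$$\eta\lambda\ge t\ge\frac\varepsilon4\Big(\frac\varepsilon2+1-\mu\Big).\qquad∎$$

### D.2 One overdamped coordinate

Let $d=1$ and $T=\lceil L/(1-\mu)\rceil$, where $L\ge3$ is a large absolute constant. Put $\alpha'=\mu/\alpha$. Since $\mu\le e^{-L\varepsilon}$, we have $\alpha'\le e^{-(L-1)\varepsilon}<\alpha$.

Choose $l_1=(1-\alpha)(1-\alpha')$ and $w_1^2=\alpha-\alpha'$. The characteristic roots are $\alpha$ and $\alpha'$, so $\delta_m=-(\alpha')^m$. Therefore
$$|\delta|_0^2\le\frac1{2(L-1)},\qquad|\delta|_i\le e^{-(L-1)i}\quad(i\ge1).$$
For large $L$, Lemma D.1 applies. As $\varepsilon\ge(1-\mu)/(2L)$, we obtain $\Lambda<0$ and $\eta\lambda\ge c(1-\mu)^2$.

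### D.3 Many oscillating coordinates

Now assume $d_0\le d\le1/(1-\mu)$, where $d_0\ge2$ is an absolute constant chosen below. Then $\mu\ge1/2$ and $\kappa d\le1$.

Fix an even real Schwartz function $\psi$ whose Fourier transform $\hat\psi(\Omega)=\int\psi(t)e^{-i\Omega t}dt$ is nonnegative, is supported in $[-1,1]$, and equals $1$ at $0$. For $W\ge1$, let $\varphi$ be the convolution of $\operatorname{sgn}(t)e^{-|t|}$ with $W\psi(Wt)$. Uniformly in $W$,
$$|\varphi(t)|\le C(1+|t|)^{-8}\quad(t\in\mathbb R),\qquad|\varphi(t)-e^{-t}|\le\frac CW+C\min\Big\{1,\frac1{Wt}\Big\}\quad(t>0).\tag{D.3}$$
The first bound follows from the rapid decay of both factors. The second holds because $\operatorname{sgn}(t)e^{-|t|}$ is $1$-Lipschitz apart from its jump at $0$.

Put $\tau=2\pi d/W$ and $\Omega_j=Wj/d$. Since $\hat\varphi(\Omega)=-2i\Omega(1+\Omega^2)^{-1}\hat\psi(\Omega/W)$, Poisson summation gives
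$$\sum_{r\in\mathbb Z}\varphi(t+r\tau)=\sum_{j=1}^dc_j\sin(\Omega_jt),\qquad c_j=\frac4\tau\,\frac{\Omega_j}{1+\Omega_j^2}\,\hat\psi(j/d)\ge0 .$$
Suppose $\varepsilon W<\pi$, and choose
$$\theta_j=\varepsilon\Omega_j,\qquad l_j=1+\mu-2\sqrt\mu\cos\theta_j,\qquad w_j^2=c_j\sqrt\mu\sin\theta_j .$$
Then $l_j\in(0,2(1+\mu))$ and $G_m(l_j)=\mu^{(m-1)/2}\sin(m\theta_j)/\sin\theta_j$. With $\beta=\kappa T$ and $t=\varepsilon m$, it follows that
$$\delta_m=\big(\varphi(t)-e^{-t}\big)+(e^{-\beta t}-1)\varphi(t)+e^{-\beta t}\sum_{r\ne0}\varphi(t+r\tau).$$

We bound $[\,\cdot\,]$ for each of the three terms, uniformly in $\varepsilon$.

1. By (D.3), the first term has block norm at most $C\min\{W^{-1/2},(1+i)^{-8}\}$ on $\mathcal I_i$. For $i=0$ we use $\varepsilon\sum_{m\ge1}\min\{1,(W\varepsilon m)^{-1}\}^2\le2/W$. By dominated convergence, its contribution tends to $0$ as $W\to\infty$.

2. The second term is bounded by $C\beta(1+t)^{-7}$, so it contributes at most $C\beta^{1/2}$.

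3. The third term contributes at most
$$C\sum_{r\ne0}\sum_{i\ge0}e^{-\beta i/2}(1+|i+r\tau|)^{-4}\le C\sum_{r\ge1}\big((r\tau)^{-3}+e^{-\beta r\tau/4}\big).$$
For $r<0$, this follows by splitting the inner sum at $i=|r|\tau/2$.

We now choose the parameters. First fix $W$ so that the first contribution is at most $\delta_*/3$. Next let $T=\lceil L/(\kappa\tau)\rceil$, where $L\ge2\pi$ is a new absolute constant. Since $\kappa\tau\le2\pi/W$,
$$\frac{\kappa\tau}{2L}\le\varepsilon\le\frac{2\pi}{WL},\qquad\beta\tau\ge L,\qquad\beta\le\frac L\tau+\frac1d .$$
Fix $L$ so large that $\varepsilon\le\varepsilon_*$, $\varepsilon W<\pi$, and the exponential sum in the third contribution is at most $\delta_*/3$. Finally fix $d_0$ so large that $C\beta^{1/2}+C\tau^{-3}\le\delta_*/3$ for all $d\ge d_0$. Lemma D.1 gives
$$\Lambda<0,\qquad\eta\lambda\ge\varepsilon^2/8\ge c\,d^2(1-\mu)^2 .$$

### D.4 Conclusion

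For general $d$ and $\mu$, let $d'=\min\{d,\lfloor1/(1-\mu)\rfloor\}$. Then $d'(1-\mu)\ge\frac12\min\{d(1-\mu),1\}$. Use Section D.3 in dimension $d'$ if $d'\ge d_0$, and Section D.2 otherwise. In both cases $\eta\lambda\ge c\,d'^2(1-\mu)^2$. Give any remaining coordinates the values $l_i=1$ and $w_i=0$, which leaves the filter unchanged.

The centered Hessian in (D.1) is a uniform sign times a fixed matrix, so $K=1$. For quadratic losses the linearization is exact, and $\Lambda<0$ gives almost sure convergence to $0$ by Theorem A.1. ∎
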